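# A sharp dimension threshold for mixing weights in the discrete time maximum principle

Claude

*Autonomous unpublished manuscript*

The discrete time maximum principle of Ioffe and Vinter assumes that convex combinations of velocities, shrunk towards the optimal velocity, can be realized. We require this only for combinations of a generating family of velocities with weights in a fixed set $E\subset[0,1]$, and determine how small the dimensions of $E$ can be. Consider all problems with $n$ states, any horizon, data Lipschitz continuous in the state and a closed endpoint constraint set. For $0\le s\le t\le1$, some set $E$ of Hausdorff dimension at most $s$ and packing dimension at most $t$ yields the principle for all these problems if and only if $s+nt\ge n$. In particular the least packing dimension is $n/(n+1)$, and a totally disconnected compact set attains it. An example shows that Vinter's sensitivity theorem, by contrast, fails already under his weakening of convexity.

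## 1. Introduction

The maximum principle for difference equations is false without some hypothesis of convexity type. This paper measures how much of that hypothesis is needed. We work with the problem treated by Vinter [16], labelled $P_0$.

$$\text{Minimize }\ h(x_0,x_N)+\sum_{i=0}^{N-1}l_i(x_i,u_i)$$

subject, for $i=0,\dots,N-1$, to

$$x_{i+1}=f_i(x_i,u_i),\tag{1.1}$$
$$u_i\in U_i,\tag{1.2}$$
$$g_i(x_i)\le0,\tag{1.3}$$
$$(x_0,x_N)\in A.\tag{1.4}$$

The states lie in $\mathbb R^n$, $n\ge1$, and $U_i\subset\mathbb R^m$. Vector inequalities are read componentwise, and we take $g_i\equiv-1$ when there is no state constraint. A process $(\{x_i\},\{u_i\})$ is **admissible** if it satisfies (1.1)–(1.4), and **optimal** if in addition no admissible process costs less. With $\tilde f_i:=(l_i,f_i)$, the velocity sets and their enlargements in the cost direction are

$$Q_i(x):=\tilde f_i(x,U_i),\qquad Q_i^0(x):=Q_i(x)+\mathbb R^+\times\{0\}.$$

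Halkin [7] obtained the maximum principle for convex $Q_i$, and Holtzman [8] for convex $Q_i^0$. Vinter [16], following Ioffe [9], needs essentially only that

$$\bar v+\alpha\operatorname{conv}[Q_i-\bar v]\subset Q_i^0\tag{1.5}$$

for some $\alpha>0$, where $\bar v$ is the optimal velocity. Other approaches give a variational inequality on a tent (Boltyanskii [1]) or on the Clarke tangent cone of the control set (Kipka and Gupta [10]), or use duality under a generalized convexity condition (Tamminen [14]). For approximate principles without convexity we refer to [12, Section 6.4].

Hypothesis (1.5), like those of Halkin and Holtzman, forces the set of successor states to contain a line segment unless it is a single point. A continuum of variations looks indispensable, because endpoint constraints have to be met exactly. Our purpose is to show that it is not, and to find the exact limit in terms of dimension. We restrict the weights in the convex combinations to a set $E$. A set $E$ which serves for every problem with $n$ states must satisfy

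$$\dim_HE+n\dim_PE\ge n,\tag{1.6}$$

and every case of equality with $0\le\dim_HE\le\dim_PE\le1$ occurs (Theorem 4.1). The other hypotheses are those of [16], and the maximum principle of [16] is a special case. The result covers control sets which contain no arc, and for which tents and Clarke tangent cones reduce to $\{0\}$. Like (1.5), the new hypothesis refers to the optimal process under consideration.

The closest results on thin sets concern finite patterns. Davies, Marstrand and Taylor [4] constructed a closed set of Hausdorff dimension zero, any finitely many non-degenerate affine images of which intersect. Molter and Yavicoli [11] extended this to bi-Lipschitz images; see also [17]. We borrow from this line of work the device of attending to different variables at different scales. Shmerkin and Suomala [13] found, up to the endpoint, packing dimension thresholds for containing copies of finite configurations. Our lower bound is a dimension count of the kind in their Proposition 5.12.

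The main work here is the converse to (1.6). The number of weights is unbounded, yet only $n$ may enter the dimension. The weights are tied together by nonsmooth equations and by an arbitrary closed set $A$. Finally, to reach equality in (1.6) we can afford no loss in the exponent.

## 2. Generalized gradients and dimensions

We write $B$ for the closed unit ball, $d_C$ for the distance to a closed set $C$, and $\partial$ for Clarke's generalized gradient or Jacobian. The Clarke normal cone $N_C(x)$ is the closed convex cone generated by $\partial d_C(x)$. The following properties of functions which are Lipschitz continuous near $x$ come from [3, Chapter 2].

(i) $\partial g(x)$ is non-empty, compact and convex, and contains $\nabla g(x)$ when this exists. The multifunction $\partial g$ is upper semicontinuous.

(ii) If $\varphi$ is scalar valued and continuously differentiable near $g(x)$, then $\partial(\varphi\circ g)(x)=\nabla\varphi(g(x))\cdot\partial g(x)$.

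(iii) For scalar functions, $\partial(f+f')(x)\subset\partial f(x)+\partial f'(x)$.

(iv) If $f$ has Lipschitz rank $L$ and a local minimum over $C$ at $x$, then $0\in\partial f(x)+L\,\partial d_C(x)$.

(v) Let $x\in C$ and let $T$ be the polar cone of $N_C(x)$. Given $\varepsilon>0$, we have $d_C(x'+v)\le\varepsilon\|v\|$ for all $x'\in C$ near $x$ and all small $v\in T$.

The last property follows from (i) and the mean value theorem applied to $d_C$.

Hausdorff dimension is written $\dim_H$. The packing dimension $\dim_PX$ is the infimum of the numbers $t$ such that $X$ is a countable union of bounded sets of upper box dimension at most $t$. We use these standard facts ([5], [15]). Both dimensions are stable under countable unions and are not increased by locally Lipschitz maps. Hausdorff dimension exceeds neither packing dimension nor lower box dimension. For subsets of Euclidean spaces,

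$$\dim_H(X\times Y)\le\dim_HX+\dim_PY,\qquad \dim_P(X\times Y)\le\dim_PX+\dim_PY.\tag{2.1}$$

## 3. A general system of constraints

The feature of $P_0$ which matters is that all but $n$ of its equations can be eliminated. We state a multiplier rule for systems with this feature.

The variable is $z=(y,\xi,\beta)\in\mathbb R^J\times\mathbb R^K\times\mathbb R^k$, where $K=0$ and $k=0$ are allowed. We call $\beta_1,\dots,\beta_k$ the **weights** of $z$. The constraints are

$$G(z)=0,\qquad F(z)\le0,\qquad\beta\ge0,\qquad z\in C:=\{z:y\in A\}.$$

Here $F$ is vector valued and $G=(G',G'')$ takes values in $\mathbb R^K\times\mathbb R^n$. Let $\bar z=(\bar y,\bar\xi,0)$ satisfy the constraints. We assume

H1: $A$ is closed, and $F$ and $G$ are Lipschitz continuous near $\bar z$;

H2: there are a function $\Xi$, Lipschitz continuous near $(\bar y,0)$, and a constant $L_0$ such that, for $z$ near $\bar z$,
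$$G'(y,\Xi(y,\beta),\beta)=0\quad\text{and}\quad\|\xi-\Xi(y,\beta)\|\le L_0\|G'(z)\|.$$

Put $\Psi(z):=(G(z),F(z),-\beta)$. Let $D$ be the product of $\{0\}\subset\mathbb R^{K+n}$ with the non-positive orthant, so that the first three constraints read $\Psi(z)\in D$. A **multiplier** is a non-zero vector $\pi\in N_D(\Psi(\bar z))$ such that

$$0\in\partial(\pi\cdot\Psi)(\bar z)+N_C(\bar z).\tag{3.1}$$

**THEOREM 3.1.** *For each $n\ge1$ and $a\in[0,1]$ there is a compact set $E=E(n,a)$, with $\{0,1\}\subset E\subset[0,1]$ and*

$$\dim_HE\le\frac{an}{n+1},\qquad\dim_PE\le1-\frac a{n+1},\tag{3.2}$$

*which has the following property. If a system satisfies* H1 *and* H2 *with this value of $n$ and has no multiplier, then every neighbourhood of $\bar z$ contains a point $z\in C$ with*

$$G(z)=0,\qquad F(z)<0,\qquad\beta\in E^k.$$

Note that $E$ does not depend on $J$, $K$, $k$ or the Lipschitz ranks. The proof is given in Section 6.

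## 4. A discrete time maximum principle with thin sets of weights

Let $(\{\bar x_i\},\{\bar u_i\})$ be an optimal process for $P_0$. We keep the first four hypotheses of [16].

D1–D3: $h$ is Lipschitz continuous near $(\bar x_0,\bar x_N)$, and each of the functions $\tilde f_i(\cdot,u)$, $u\in U_i$, and $g_i$ is Lipschitz continuous near $\bar x_i$.

D4: The set $A$ is closed.

Write $\Delta_i(x,u):=\tilde f_i(x,u)-\tilde f_i(x,\bar u_i)$. The fifth hypothesis depends on a set $E\subset[0,1]$.

D5($E$): For each $i$ there is a set $W_i\subset U_i$ such that

(a) $\Delta_i(\bar x_i,U_i)$ lies in the closed convex cone generated by $\Delta_i(\bar x_i,W_i)$ and $(1,0,\dots,0)$, and

(b) for any distinct $w_1,\dots,w_k\in W_i$ there exist $\alpha>0$ and a neighbourhood of $\bar x_i$ on which

$$\tilde f_i(x,\bar u_i)+\alpha\sum_{j=1}^k\beta_j\Delta_i(x,w_j)\in Q_i^0(x)\quad\text{whenever }\beta\in E^k,\ \sum_j\beta_j\le1.$$

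The convexity hypothesis of [16], in the form given to it by H4 there, is the case $E=[0,1]$, $W_i=U_i$. Making $E$ smaller weakens the hypothesis.

The process **satisfies the maximum principle** if there exist $\lambda\ge0$, $p_0,\dots,p_N$ and $r_0,\dots,r_{N-1}$, not all zero, such that, with

$$H_i(x,u):=p_{i+1}\cdot f_i(x,u)-\lambda l_i(x,u)-r_i\cdot g_i(x),$$

we have for $i=0,\dots,N-1$

$$p_i\in\partial_xH_i(\bar x_i,\bar u_i),\qquad r_i\ge0,\qquad r_i\cdot g_i(\bar x_i)=0,\tag{4.1}$$
$$(p_0,-p_N)\in\lambda\,\partial h(\bar x_0,\bar x_N)+N_A(\bar x_0,\bar x_N),\tag{4.2}$$
$$H_i(\bar x_i,u)\le H_i(\bar x_i,\bar u_i)\quad\text{for all }u\in U_i.\tag{4.3}$$

We call $E$ **$n$-sufficient** if, in every problem $P_0$ with $n$ states, every optimal process for which D1–D4 and D5($E$) hold satisfies the maximum principle. The horizon and the numbers of controls and state constraints are unrestricted.

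**THEOREM 4.1.** *Let $n\ge1$ and $0\le s\le t\le1$. There is an $n$-sufficient set $E$ with $\dim_HE\le s$ and $\dim_PE\le t$ if and only if*

$$s+nt\ge n.$$

*In that case $E$ can be taken compact and totally disconnected. Each set $E(n,a)$ is $n$-sufficient.*

In particular $E(n,1)$ has both dimensions equal to $n/(n+1)$, and no $n$-sufficient set has smaller packing dimension.

**Proof of Theorem 4.1.** Necessity of the inequality is proved in Section 5. If the inequality holds then $t\ge n/(n+1)$, so $a:=(n+1)(1-t)$ lies in $[0,1]$. By (3.2), the set $E=E(n,a)$ has $\dim_PE\le t$ and $\dim_HE\le n(1-t)\le s$. It contains no interval, since $\dim_HE<1$.

It remains to show that $E=E(n,a)$ is $n$-sufficient for every $a$. Suppose that an optimal process satisfies D1–D4 and D5($E$) but not the maximum principle.

Let $\Lambda$ be the set of unit vectors $(\lambda,\{p_i\},\{r_i\})$ with $\lambda\ge0$ which satisfy (4.1) and (4.2). It is compact, by (i) and (ii). Each of its elements violates (4.3) for some $i$. By D5($E$)(a) and $\lambda\ge0$, it does so at a point of $W_i$. This is an open condition. Hence there are finitely many distinct pairs $(i_j,w_j)$, with $w_j\in W_{i_j}$ and $j=1,\dots,k$, such that each element of $\Lambda$ violates (4.3) at one of them.

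Let $\alpha_i$ be the number which D5($E$)(b) assigns to $\{w_j:i_j=i\}$, and define

$$(\hat l_i,\hat f_i)(x,\beta):=\tilde f_i(x,\bar u_i)+\alpha_i\sum_{j:\,i_j=i}\beta_j\Delta_i(x,w_j).$$

We form a system as in Section 3, with $y=(x_0,x_N)$ and $\xi=(x_1,\dots,x_{N-1})$. The blocks of $G$ are $x_{i+1}-\hat f_i(x_i,\beta)$, $i=0,\dots,N-1$, and $G''$ is the last block. With $\bar J$ the minimum cost, we put

$$F:=\Big(h(x_0,x_N)+\sum_i\hat l_i(x_i,\beta)-\bar J,\ g_0(x_0),\dots,g_{N-1}(x_{N-1})\Big).$$

The point $\bar z$ consists of the optimal states and $\beta=0$. Hypothesis H1 holds. So does H2, with $\Xi$ obtained by iterating the first $N-1$ difference equations from $x_0$.

Suppose that $\pi=(p_1,\dots,p_N;\lambda,r_0,\dots,r_{N-1};\sigma)$ is a multiplier. Then $\lambda$, $r_i$ and $\sigma$ are non-negative and $r_i\cdot g_i(\bar x_i)=0$. Up to a constant, $\pi\cdot\Psi$ equals

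$$\lambda h(x_0,x_N)+\sum_i\big[p_{i+1}\cdot x_{i+1}-H_i(x_i,\bar u_i)\big]-\sum_j\beta_j\phi_j(x_{i_j}),$$

where $\phi_j(x):=\sigma_j+\alpha_i[H_i(x,w_j)-H_i(x,\bar u_i)]$ with $i=i_j$. Since $\beta=0$ at $\bar z$, the generalized gradient of the last sum there is a single vector, with state components zero and weight components $\phi_j(\bar x_{i_j})$.

By (iii), the state components of (3.1) give (4.1) and (4.2) for a suitable $p_0$. The weight components give $\phi_j(\bar x_{i_j})=0$, so (4.3) holds at all the pairs $(i_j,w_j)$. By the choice of these pairs, $(\lambda,\{p_i\},\{r_i\})=0$. Then $\sigma=0$ too. Thus there is no multiplier.

Theorem 3.1 now supplies points of $C$ arbitrarily near $\bar z$ with $G=0$, $F<0$ and $\beta\in E^k$. For such a point close enough to $\bar z$, D5($E$)(b) gives $u_i\in U_i$ with $f_i(x_i,u_i)=x_{i+1}$ and $l_i(x_i,u_i)\le\hat l_i(x_i,\beta)$. This is an admissible process of cost less than $\bar J$, a contradiction. ■

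**COROLLARY 4.2.** *There is a compact set of Hausdorff dimension zero which is $n$-sufficient for every $n$. Any set which is $n$-sufficient for every $n$ has packing dimension one.*

**Proof.** Take $E=\bigcup_nn^{-1}E(n,0)$. On replacing $\alpha$ by $\alpha/n$ we see that D5($E$) implies D5($E(n,0)$). For the second assertion, $\dim_PE\ge n/(n+1)$ for every $n$. ■

**COROLLARY 4.3.** *Let $E=E(n,a)$. Consider a problem with $n$ states in which each $\tilde f_i$ is affine in $u$ and $U_i=(E\cup(1-E))^m$. Under* D1–D4, *every optimal process whose controls are vertices of $[0,1]^m$ satisfies the maximum principle.*

**Proof.** Let $W_i$ consist of the $m$ vertices adjacent to $\bar u_i$. Then D5($E$) holds with $\alpha=1$. ■

Here $U_i$ is totally disconnected, so (1.5) fails whenever $f_i(\bar x_i,\cdot)$ is injective.

## 5. The lower bound and sensitivity of the minimum cost

The obstruction to thinner sets appears already in linear problems, and it does not depend on the form of D5($E$).

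**THEOREM 5.1.** *Let $U\subset\mathbb R^m$ contain $0$ and span $\mathbb R^m$, and let $Nm\le n+1$. Consider the problems*

$$\text{Minimize }\sum_{i=0}^{N-1}c_i\cdot u_i\quad\text{subject to}\quad x_{i+1}=x_i+M_iu_i,\ \ u_i\in U,\ \ x_0=0,\ \ x_N\in X,$$

*in which $X$ is a subspace of $\mathbb R^n$. Suppose that the zero process satisfies the maximum principle in each such problem for which it is optimal. Then*

$$\dim_HU+(N-1)\dim_PU\ge Nm-1.$$

**Proof.** The set $(\operatorname{conv}U)^N$ has interior points. Let $\theta\ne0$ be any one of them. Choose $M=(M_0,\dots,M_{N-1}):\mathbb R^{Nm}\to\mathbb R^n$ with kernel $\mathbb R\theta$. Let $X$ be the orthogonal complement of its range, and let the cost be $-\theta\cdot u$. The admissible control sequences are the points of $U^N\cap\mathbb R\theta$.

Suppose the zero process satisfies the maximum principle. The $r_i$ vanish, and by (4.1) and (4.2) the $p_i$ all equal one vector $p$ in the range of $M$. By (4.3),

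$$(\lambda\theta+M^Tp)\cdot u\le0\quad\text{for all }u\in(\operatorname{conv}U)^N.$$

Taking $u=\theta$ gives $\lambda=0$. The linear function on the left then attains its maximum at the interior point $\theta$, so $M^Tp=0$. Hence $p=0$, a contradiction.

The zero process is therefore not optimal, and $U^N$ contains a positive multiple of $\theta$. It follows that the locally Lipschitz map $u\mapsto u/\|u\|$ sends $U^N\setminus\{0\}$ onto a set with interior in the unit sphere. Thus $\dim_HU^N\ge Nm-1$, and (2.1) gives the result. ■

If $E$ is $n$-sufficient, Theorem 5.1 applies with $m=1$, $N=n+1$ and $U=E\cup\{0,1\}$, because the zero process satisfies D5($E$) with $W_i=\{1\}$. This gives (1.6) and completes the proof of Theorem 4.1.

More generally, suppose that $m$ divides $n+1$ and put $N=(n+1)/m$. Every set $U$ as in Theorem 5.1 then has $\dim_PU\ge mn/(n+1)$. The set $U=E(n,1)^m$ attains this bound, by (2.1) and Theorem 4.1 with $W_i$ the set of coordinate unit vectors. For other $m$ we do not determine the least dimension among control sets which are not products.

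We turn to sensitivity. Let $V$ be the minimum cost as a function of additive perturbations of the constraints. Theorem 5.1 of [16] assumes that the sets $Q_i^0(x)$ are convex. It implies that $V$ is Lipschitz continuous near $0$ when no optimal process has non-zero multipliers with $\lambda=0$. This consequence fails under (1.5), and so under every D5($E$).

**EXAMPLE 5.2.** Let $D_q\subset\mathbb R^2$ be the closed disc with centre $(0,q)$ and radius $q$. Let $U$ be the union of $D_1$ and the boundary circle of $D_2$. Then $\frac12\operatorname{conv}U=D_1\subset U$. Take $N=1$, $x_0=0$ and $x_1=u+v$ with $u\in U$. Require $x_1\in\{0\}\times\mathbb R^+$, and minimize the second coordinate of $x_1$. The minimum cost $V(v)$ is the distance from $-v$ to $U$, measured vertically upwards.

For $v=0$ the only optimal control is $0$, and (1.5) holds with $\alpha=\frac12$. The data are linear and $U$ is compact. Conditions (4.1)–(4.3) give $p_0=0$ and $p_1=(0,-\sigma)$ with $0\le\sigma\le\lambda$, so all multipliers vanish if $\lambda=0$.

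Now let $u\ne0$ be a point of the outer circle near $0$. Then $V(-u)=0$. As $\eta\downarrow0$, however, $V(-u-(0,\eta))$ tends to the vertical distance from $u$ to $D_1$, which is positive. So $V$ has discontinuities in every neighbourhood of $0$.

## 6. Proof of Theorem 3.1

In the two lemmas which follow we fix a system that satisfies H1 and H2 and has no multiplier. We put $S:=\{z\in C:G(z)=0\}$. The first lemma comes from the standard criterion for metric regularity (see [12]); we include the argument.

**LEMMA 6.1.** *There is $c\ge1$ such that, for all small $\eta>0$ and all $z$ near $\bar z$:*

(a) *some $z'\in S$ satisfies $\|z'-\bar z\|\le c\eta$, has all components of $F(z')$ at most $-\eta$, and has all weights at least $\eta$;*

(b) *if $G(z)=0$, some $z'\in S$ satisfies $\|z'-z\|\le c\,d_C(z)$;*

(c) *if $z\in S$ and $1\le j\le k$, some $z'\in S$ satisfies $\|z'-z\|\le c\eta$ and $\beta'_j\ge\beta_j+\eta$.*

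**Proof.** We claim that there is $c_0$ such that, for $z\in C$ near $\bar z$ and small $v$, some $z'\in C$ satisfies

$$\Psi(z')-v\in D,\qquad\|z'-z\|\le c_0\,d_D(\Psi(z)-v).\tag{6.1}$$

Otherwise there are $z_\nu\in C$ and $v_\nu$, with $\|z_\nu-\bar z\|+\|v_\nu\|\le\nu^{-2}$, for which this fails with $c_0=\nu$. Let $z'_\nu$ minimize

$$d_D(\Psi(z)-v_\nu)+\nu^{-1}\|z-z_\nu\|$$

over the points of $C$ in a fixed small closed ball about $\bar z$. Comparison with $z_\nu$ gives $\|z'_\nu-z_\nu\|\le\nu\,d_D(\Psi(z_\nu)-v_\nu)=O(\nu^{-1})$. Hence $z'_\nu\to\bar z$ and, since (6.1) fails, $\Psi(z'_\nu)-v_\nu\notin D$.

Outside the convex set $D$ the function $d_D$ is continuously differentiable, and its gradient is a unit normal to $D$ at the nearest point. Let $\pi_\nu$ be this gradient at $\Psi(z'_\nu)-v_\nu$. By (ii)–(iv), for large $\nu$,

$$0\in\pi_\nu\cdot\partial\Psi(z'_\nu)+L_1\,\partial d_C(z'_\nu)+\nu^{-1}B,$$

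with $L_1$ independent of $\nu$. By (i) and (ii), any limit point of $\{\pi_\nu\}$ is a multiplier. This contradiction proves the claim.

For (a), apply (6.1) at $\bar z$ with $v=-\eta(0,\mathbf1,\mathbf1)$, where $\mathbf 1$ is a vector of ones. For (b), apply it at a point $\tilde z\in C$ nearest to $z$, with $v=(0,F(\tilde z)-F(\bar z),-\tilde\beta)$. The distance in (6.1) is then $\|G(\tilde z)\|=O(d_C(z))$. For (c), apply it at $z$ with $v=(0,F(z)-F(\bar z),-\beta-\eta\mathbf e_j)$, where $\mathbf e_j$ is the $j$th coordinate vector. The distance is then $\eta$. ■

For linear equations, all but $n$ weights could now be moved onto a grid, as in the passage to a basic solution of a linear program. We replace linear algebra by a degree argument. Such arguments do not in general produce exact points of a closed set from its Clarke tangent cone (Bressan [2]). The next lemma avoids this difficulty: either the rounding is exact, or one more weight can be rounded.

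**LEMMA 6.2.** *There is a constant $\kappa$ with the following property. For each $\varepsilon\in(0,1)$ there is $\rho>0$ such that, whenever $z\in S$, $\|z-\bar z\|\le\rho$ and $0<\delta\le\rho$, the set $S\cap(z+\kappa\delta B)$ contains*

(I) *for each $j\le k$ and $\delta'>0$, a point whose $j$th weight is within $\delta'$ of $\delta\mathbb Z$, and*

(II) *a point for which either*

- (IIa) *all but at most $n$ weights lie in $\delta\mathbb Z$, or*
- (IIb) *all but at most $n-1$ weights lie within $\varepsilon\delta$ of $\delta\mathbb Z$.*

**Proof.** All points considered stay within a fixed multiple of $\rho$ of $\bar z$, so local properties apply when $\rho$ is small.

For (I), put $\eta=\min\{\delta,\delta'\}/c$. Apply Lemma 6.1(c) repeatedly until the $j$th weight reaches or passes the next point of $\delta\mathbb Z$. This takes at most $\delta/\eta+1$ steps, each of length at most $c\eta\le\delta'$. The overshoot is at most $\delta'$ and the total displacement is at most $2c\delta$.

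For (II) we may assume $k>n$, since otherwise $z$ itself satisfies (IIa).

*Step 1: elimination.* Define

$$\Pi(y,\xi,\beta):=(y,\Xi(y,\beta),\beta),\qquad e:=G''\circ\Pi.$$

By H2, $\Pi$ fixes the points of $S$ near $\bar z$, and $G\circ\Pi=(0,e)$. Also by H2, there is a common Lipschitz rank $L\ge1$ for $\Pi$ and $e$ such that

$$\|e(\zeta)-w\|\le L\|G(\zeta)-(0,w)\|\quad\text{for }\zeta\text{ near }\bar z\text{ and all }w\in\mathbb R^n.\tag{6.2}$$

Put $\theta:=1/(6L)$ and $R:=3L\sqrt k\,\delta$. Below, $\omega$ ranges over the closed unit ball $B^n$ of $\mathbb R^n$, whose boundary is $S^{n-1}$.

*Step 2: a family of variations.* Let $T$ be the polar cone of $N_C(\bar z)$. Membership of $T$ depends only on the $y$ component.

For every $M\in\partial G(\bar z)$ we have $MT=\mathbb R^{K+n}$. Otherwise some $\mu\ne0$ satisfies $\mu\cdot Mv\ge0$ for all $v\in T$. Then $-\mu\cdot M\in N_C(\bar z)$, and $(\mu,0,0)$ is a multiplier by (ii).

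Consequently the open sets $\{(M,\omega):\|Mv-(0,\omega)\|<\theta\}$, $v\in T$, cover the compact set $\partial G(\bar z)\times B^n$. Finitely many of them cover $\mathcal M\times B^n$ for some compact convex neighbourhood $\mathcal M$ of $\partial G(\bar z)$. A partition of unity gives a smooth function $v(M,\omega)$, with values in $T$ and norm at most a constant $c_1$, such that

$$\|Mv(M,\omega)-(0,\omega)\|\le\theta\quad\text{on }\mathcal M\times B^n.$$

By (i), mollification of $G$ gives a smooth function $G_*$ with $\nabla G_*\in\mathcal M$ and $\|G_*-G\|\le\theta R/2$ on a ball about $\bar z$ whose radius is independent of $\delta$. Let $\zeta(\omega)$ be the value at time $1$ of the solution of

$$\dot\zeta=R\,v(\nabla G_*(\zeta),\omega)$$

which starts at $z$. It is a smooth function of $\omega$. Integrating along the solution and using $G(z)=0$, we obtain

$$\zeta(\omega)-z\in T,\qquad\|\zeta(\omega)-z\|\le c_1R,\qquad\|G(\zeta(\omega))-(0,R\omega)\|\le2\theta R.\tag{6.3}$$

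*Step 3: deformation onto the grid.* Let $\Sigma_q$ be the set of points of $\mathbb R^k$ with at most $q$ coordinates outside $\delta\mathbb Z$. It is the union of the closed $q$-dimensional cubes of the grid. Let $\beta(\omega)$ be the vector of weights of $\zeta(\omega)$. We construct a continuous map $\hat\beta$ with

$$\hat\beta(B^n)\subset\Sigma_n,\qquad\hat\beta(S^{n-1})\subset\Sigma_{n-1},\qquad\|\hat\beta(\omega)-\beta(\omega)\|\le\sqrt k\,\delta,\tag{6.4}$$

using the projections of Federer and Fleming [6].

Start from $\beta(\cdot)$ and take $q=k,k-1,\dots,n$ in turn. At stage $q$ the current map has values in $\Sigma_q$, and the images of $B^n$ and $S^{n-1}$ are compact sets of Hausdorff dimension at most $n$ and $n-1$. In each $q$-cube choose a relatively interior point $o$ outside the image of $B^n$ if $q>n$, and outside the image of $S^{n-1}$ if $q=n$. A small copy of the cube, homothetic about $o$, misses the same image.

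Map the cube to itself by dilating the small copy onto it and projecting the remainder radially from $o$ onto the boundary. These maps are Lipschitz continuous and fix the boundaries of the cubes, so they fit together. Compose the current map with them. The dimension bounds are preserved, and no point leaves a closed $k$-cube which contains it. After stage $n$ we have (6.4).

*Step 4: the alternative.* For $0\le\tau\le1$, let $\zeta_\tau(\omega)$ be the point with weights $\hat\beta(\omega)$ and with the $y$ and $\xi$ components of $z+\tau(\zeta(\omega)-z)$. By (6.3) and (6.4),

$$\Pi\zeta_\tau(\omega)-z\in T,\qquad\|\Pi\zeta_\tau(\omega)-z\|\le L(c_1R+\sqrt k\,\delta)=:c_2\delta.$$

By (6.2)–(6.4),

$$\|e(\zeta_1(\omega))-R\omega\|\le2L\theta R+L\sqrt k\,\delta=2R/3.$$

So $e\circ\zeta_1$ has Brouwer degree one on $B^n$ with respect to $0$.

Suppose first that $e(\zeta_\tau(\omega))\ne0$ for all $\tau\in[0,1]$ and $\omega\in S^{n-1}$. By homotopy invariance, $e(\zeta_0(\omega))=0$ for some $\omega\in B^n$. The point $\Pi\zeta_0(\omega)$ is a zero of $G$ with the same $y$ component as $z$, so it lies in $S$. Its weight vector lies in $\Sigma_n$. This is (IIa).

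Otherwise $z'':=\Pi\zeta_\tau(\omega)$ is a zero of $G$ for some $\tau$ and some $\omega\in S^{n-1}$. Its weight vector lies in $\Sigma_{n-1}$. By (v), $d_C(z'')\le\varepsilon\delta/c$ provided $\rho$ is small enough. Lemma 6.1(b) gives a point of $S$ within $\varepsilon\delta$ of $z''$. This is (IIb).

The constant $\kappa=\max\{2c,c_2+1\}$ does not depend on $\varepsilon$. ■

**Proof of Theorem 3.1.** We first construct $E$, without reference to any system.

*Building blocks.* For $X\subset\mathbb R$ and $0<\delta'\le\delta$, let $\mathcal N(X;\delta,\delta')$ be the least number such that the part of $X$ in any closed interval of length $\delta$ can be covered by that many closed intervals of length $\delta'$. It is subadditive in $X$, and

$$\mathcal N(X\cap X';\delta,\delta'')\le\mathcal N(X;\delta,\delta')\,\mathcal N(X';\delta',\delta''),\qquad\mathcal N(\mathbb R;\delta,\delta')\le2\delta/\delta'.\tag{6.5}$$

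Fix a positive integer $b$ and put

$$d:=\frac n{n+1},\qquad\varepsilon:=(48bn)^{-(n+1)},\qquad\gamma:=\varepsilon^n.\tag{6.6}$$

Define closed sets, depending on $b$, by

$$X(\delta,\delta'):=\{x\in\mathbb R:\operatorname{dist}(x,\delta\mathbb Z)\le b\delta'\},$$

$$Y_q(\delta,\delta'):=\bigcup_{i=0}^{q-1}X(\delta\tau^i,\delta\tau^{i+1}),\quad\text{where }\tau=(\delta'/\delta)^{1/q}.$$

Define also $Z(\delta,\delta'):=\mathbb R$ if $\gamma\delta<\delta'$, and otherwise, recursively,

$$Z(\delta,\delta'):=Y_{n+1}(\delta,\delta')\cup\big[Y_n(\delta,\gamma\delta)\cap Z(\gamma\delta,\delta')\big].$$

The two parts of $Z$ correspond to (IIa) and (IIb).

We have $\mathcal N(X(\delta,\delta');\delta,\delta')\le6b$. This is clear if $b\delta'\ge\delta$. Otherwise at most three grid points are relevant to an interval of length $\delta$, and each needs $2b$ short intervals. By (6.5), therefore,

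$$\mathcal N(Y_q(\delta,\delta');\delta,\delta')\le24bq\,(\delta/\delta')^{1-1/q}.$$

Since $\gamma^{\,d-(1-1/n)}=1/(48bn)$, this gives $\mathcal N(Y_n(\delta,\gamma\delta);\delta,\gamma\delta)\le\frac12\gamma^{-d}$. It follows that

$$\mathcal N(Z(\delta,\delta');\delta,\delta')\le(2/\gamma)(\delta/\delta')^d.\tag{6.7}$$

Indeed (6.7) follows from (6.5) when $\gamma\delta<\delta'$. In the recursive case, induction bounds the left side by $[24b(n+1)+1/\gamma](\delta/\delta')^d$, and $24b(n+1)\le1/\gamma$.

*The set $E$.* Define scales by

$$\delta_1:=1,\qquad\delta'_\nu:=\nu^{-a}\delta_\nu,\qquad\delta_{\nu+1}:=\delta_\nu/(2\nu).$$

Let $\chi$ be a map of the positive integers to themselves which is constant on each block $q!\le\nu<(q+1)!$ and takes each value on infinitely many blocks. Using the sets defined with the parameter $b$, put

$$E_{b,j,\nu_0}:=[0,1/\nu_0]\ \cap\bigcap_{\nu\ge\nu_0}Z(\delta_\nu,\delta'_\nu)\ \cap\bigcap_{\nu\ge\nu_0,\ \chi(\nu)=j}X(\delta'_\nu,\delta_{\nu+1}),$$

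$$E:=\{0,1\}\cup\bigcup_{\nu_0\ge1}\ \bigcup_{b,j\le\nu_0}E_{b,j,\nu_0}.$$

The pieces are compact, and all but finitely many lie in any given neighbourhood of $0$. So $E$ is compact.

Fix a piece $E_{b,j,\nu_0}$ and let $\nu\ge\nu_0$. By (6.5) and (6.7), passing from intervals of length $\delta_\nu$ to intervals of length $\delta_{\nu+1}$ multiplies its covering number by at most $(8/\gamma)\nu^{ad+1-a}$. If $\chi(\nu)=j$, the factor is at most $(12b/\gamma)\nu^{ad}$.

For some constant $c_3$, the piece is therefore covered by $c_3^\nu(\nu!)^{ad+1-a}$ intervals of length $\delta_{\nu+1}=1/(2^\nu\nu!)$. Both $\log(1/\delta_\nu)$ and $\log(1/\delta_{\nu+1})$ are asymptotic to $\log\nu!$. So its upper box dimension is at most $ad+1-a=1-a/(n+1)$.

Now let $\nu=(q+1)!-1$ be the end of a block on which $\chi=j$. Then $c_3^\nu(\nu!)^{ad}(q!)!$ intervals suffice, and $\log((q!)!)=o(\log\nu!)$ as $q\to\infty$. So the lower box dimension of the piece is at most $ad$. Taking the countable union gives (3.2).

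*Rounding the weights into $E$.* Take a system which satisfies H1 and H2 and has no multiplier. Let $c$ and $\kappa$ be the constants of the lemmas. Choose an integer $b\ge1+2\kappa$, then $\varepsilon$ by (6.6), and then $\rho$ by Lemma 6.2.

Let $\nu_0\ge\max\{b,k\}$ be large, and put $\eta=1/(2c\nu_0)$. Start from the point $z^0\in S$ given by Lemma 6.1(a). It lies within $1/(2\nu_0)$ of $\bar z$.

A *move* with *mesh* $\delta$ and *tolerance* $\delta'$ replaces the current point of $S$ by one at distance at most $\kappa\delta$. It *serves* $j$ if the new $j$th weight is within $\delta'$ of $\delta\mathbb Z$. Our moves will obey three rules:

- the first mesh is at most $\delta_{\nu_0}$;
- each tolerance is at most half the mesh of its move;
- each mesh is at most the preceding tolerance.

All points then lie within $2\kappa\delta_{\nu_0}=o(1/\nu_0)$ of $z^0$. For large $\nu_0$, Lemma 6.2 therefore applies throughout, and the last or limiting point $z^*\in S$ satisfies

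$$\|z^*-\bar z\|\le1/\nu_0,\qquad F(z^*)<0,\qquad0<\beta^*_j\le1/\nu_0\quad\text{for all }j.\tag{6.8}$$

The moves after one of tolerance $\delta'$ displace the point by at most $2\kappa\delta'$ in all. By the choice of $b$,

$$\beta_j^*\in X(\delta,\delta')\quad\text{if some move with mesh }\delta\text{ and tolerance }\delta'\text{ serves }j.\tag{6.9}$$

For $\delta'\le\delta$ we define a finite procedure $\mathcal R(\delta,\delta')$. If $\gamma\delta<\delta'$, it does nothing. Otherwise it begins with a move of mesh $\delta$ given by Lemma 6.2(II), and continues according to the outcome.

- If (IIa) holds, put $\tau=(\delta'/\delta)^{1/(n+1)}$, so that $\tau\le\gamma^{1/(n+1)}\le\frac12$. Assign the tolerance $\delta\tau$ to this move. At most $n$ indices remain unserved. Serve them one at a time by (I), the $i$th with mesh $\delta\tau^i$ and tolerance $\delta\tau^{i+1}$. Then stop.
- Otherwise (IIb) holds. Do the same with $\tau=\varepsilon$, there being at most $n-1$ unserved indices. Then perform $\mathcal R(\gamma\delta,\delta')$.

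By (6.9), every $\beta_j^*$ lies in $Y_{n+1}(\delta,\delta')$ in the first case, and in $Y_n(\delta,\gamma\delta)$ in the second. By induction, performing $\mathcal R(\delta,\delta')$ ensures that every $\beta^*_j$ lies in $Z(\delta,\delta')$. The procedure obeys the last two rules, its meshes are at most $\delta$, and its tolerances are at least $\delta'$.

For $\nu=\nu_0,\nu_0+1,\dots$ in turn, perform $\mathcal R(\delta_\nu,\delta'_\nu)$. If $\chi(\nu)\le k$, follow it by a move of type (I) which serves $\chi(\nu)$, with mesh $\delta'_\nu$ and tolerance $\delta_{\nu+1}\le\delta'_\nu/2$. The whole sequence obeys the three rules.

Each $\beta_j^*$ then lies in $Z(\delta_\nu,\delta'_\nu)$ for all $\nu\ge\nu_0$, and in $X(\delta'_\nu,\delta_{\nu+1})$ whenever also $\chi(\nu)=j$. With (6.8) this gives $\beta_j^*\in E_{b,j,\nu_0}\subset E$ for every $j$. Since $\nu_0$ can be taken arbitrarily large, the theorem follows. ■
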